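# NESTED AUGMENTED SYSTEM SOLVES ARE NEARLY WORST-CASE OPTIMAL FOR MATRIX-FREE OPTIMIZATION WITH LINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free SQP methods project onto the constraint null space by solving augmented systems. Each system costs about $\kappa$ Jacobian products, where $\kappa$ is the condition number of the Jacobian. We prove that for a fixed Jacobian this cost cannot be amortized in the worst case, apart from logarithmic factors, whatever the optimization task. Consider a task posed on a subspace of $\mathbb R^n$ of known dimension. Suppose that a randomized method completes it with $N$ products whenever the subspace is described by linear constraints of condition number at most $\kappa$, possibly involving polynomially many auxiliary variables. Let $\ell=\log(2nN\kappa)$, and let $\kappa$ exceed a constant multiple of $\ell$. Then the task can be completed, with nearly the same probability, by solving $O(\ell^2N/\kappa)$ augmented systems and making no other use of the constraints. The solves may be inexact if the task allows a small perturbation of the subspace. Only operator calls are counted. As an application we determine, up to logarithmic factors, the cost of solving a family of ill-conditioned linear-quadratic control problems with a common Jacobian.

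**Key words.** matrix free, sequential quadratic programming, augmented systems, inexact linear system solvers, oracle complexity, lower bounds

**AMS subject classifications.** 90C60, 90C55, 65F10, 65K05, 68Q17

## 1. Introduction.

Matrix-free sequential quadratic programming (SQP) methods are nested. An outer iteration asks for projections onto the null space of the constraint Jacobian, and an inner Krylov iteration computes each projection from an augmented system. The trust-region method of Heinkenschloss and Ridzal [9] is our starting point. It solves many systems with the same matrix: its runs with fine tolerances make 176 solves for 9 preconditioner builds. If the Jacobian has condition number $\kappa$, each solve may take on the order of $\kappa$ products, and the total work is an outer count times an inner count. There are many ways to try to do better. One may stop the inner iterations early [4, 9, 10], treat several right-hand sides together [13], recycle Krylov spaces [15], or abandon the nesting and improve feasibility and optimality at once [8].

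In this paper we show that, for a fixed Jacobian and in the worst case, no strategy gains more than logarithmic factors over a nested method. For every subspace we construct random constraints of condition number at most $\kappa$ that describe it. Any $N$ adaptively chosen products with these constraints can be imitated using about $N/\kappa$ projections onto the subspace. The construction does not refer to the objective, to the notion of solution, or to the method. It therefore converts every matrix-free method into a nested one, and it multiplies lower bounds on the number of solves by nearly $\kappa$.

The result has the following restrictions. The constraints whose products we count are linear, as they are within one SQP iteration. The method must work for Jacobians with auxiliary variables, whose number is polynomial in the problem parameters. The dimension of the subspace is known, and $\kappa$ is at least logarithmic in the parameters. Arithmetic is exact and free, so the nested method that we obtain is not proposed for practical use.

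Lower bounds in which $\kappa$ multiplies an outer iteration count are known for particular problem classes and for methods that form their iterates in prescribed ways. See Scaman et al. [18] and Salim et al. [17] for strongly convex problems, and Liu, Lin, and Xu [12] for nonconvex problems. Ouyang and Xu [14] give related bounds for convex problems. The bounds in [12, 17, 18] delay information by sending it along a chain of length about $\kappa$. We borrow the chain, but a chain alone cannot give our result. A method can send $s$ vectors along it, one behind another, in $s+O(\kappa)$ products. The chain limits the number of consecutive solves and not their total number.

For unrestricted randomized methods, lower bounds on matrix-vector products are proved in [2, 19]. Chewi et al. [5] reduce adaptive methods to block Krylov methods, and then use moment matching and a comparison of Wishart with Gaussian matrices. Dereziński, Epperly, and Meyer [6] use this reduction to determine the complexity of one linear system. We also use random rotations, moment matching, and the Wishart comparison. However, the reduction in [5] replaces $N$ products by about $N^2$, so it too controls only depth. Bounds that grow with the number of requested vectors are known for specific eigenspace problems [19, 20]. We know of no earlier result for arbitrary tasks. The form of our statement is modeled on composition and lifting theorems in query complexity [1, 7]. Our main new step is a decomposition of an adaptive run into independent Gaussian observations, combined with a rule that decides when a solve is needed.

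Section 2 fixes the model, and section 3 states the main theorems. Section 4 constructs the Jacobian and the parts of the simulation. Section 5 gives two applications. The parts are assembled in Appendix A, and inexact solves are treated in Appendix B.

## 2. Matrix-free access to the constraint null space.

Let $A_0$ be a matrix with full row rank and $n$ columns. Let $V=\operatorname{Null}(A_0)$, let $r=\dim V$, and let $W$ be the orthogonal projection onto $V$. The vector $w=Wv$ is obtained from the augmented system

$$\begin{pmatrix} I & A_0^T\\ A_0&0\end{pmatrix}\begin{pmatrix}w\\ \zeta\end{pmatrix}=\begin{pmatrix}v\\0\end{pmatrix}. \tag{2.1}$$

An *exact solve* returns $Wv$. An *inexact solve with tolerance $\xi$* returns

$$\mathcal W(v)=v-A_0^T\zeta\quad\text{for some }\zeta,\qquad \|\mathcal W(v)-Wv\|\le\xi\|v\|. \tag{2.2}$$

As in [9], $\mathcal W$ may be nonlinear. It may also depend on earlier solves. Any approximate solution of (2.1) takes the form (2.2) once $w$ is recomputed from $\zeta$. Note that $W\mathcal W(v)=Wv$. If the singular values of $A_0$ lie in $[1/\kappa_0,1]$, the conjugate gradient method for $A_0A_0^T\zeta=A_0v$ achieves (2.2) with $O(\kappa_0\log(2/\xi))$ products.

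If the variables split into states and controls, then

$$V=\{(y,u): y=Bu\}, \tag{2.3}$$

and a product with $B$ or $B^T$ is a linearized state or adjoint solve.

DEFINITION 2.1. *A $\kappa$-description of $V\subset\mathbb R^n$ is a matrix $A$ with $n+n'$ columns, full row rank, and singular values in $[1/\kappa,1]$, such that*

$$\operatorname{Null}(A)=\{(x,Tx):x\in V\}$$

*for a linear map $T:V\to\mathbb R^{n'}$ with $\|T\|\le1$. A product is a multiplication of a vector by $A$ or by $A^T$.*

The problem of minimizing $f(x)$ over $V$ is then equivalent to

$$\min\ f(x)\quad\text{s.t.}\quad A(x,x')=0. \tag{2.4}$$

The objective keeps its smoothness constants, and distances between feasible points change by at most a factor $\sqrt2$. If $(x,x')$ has dual residual at most $\varepsilon$ and constraint residual at most $\varepsilon/\kappa$ in (2.4), then $\|W\nabla f(x)\|\le\sqrt2\varepsilon$ and $\operatorname{dist}(x,V)\le\varepsilon$.

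DEFINITION 2.2. *A task is a family of instances $(V,f)$, together with a set of acceptable answers for each instance. Here $V\subset\mathbb R^n$ has a given dimension $r$, and $f$ is any further data, available through an oracle of its own.*

For example, $f$ may contain a nonconvex, nonsmooth, or stochastic objective, a trust region, or additional constraints. An answer may be a stationary point, a global minimizer, or an approximation of the reduced Hessian. A *method* is any measurable randomized procedure that chooses its oracle calls adaptively. Nothing is assumed about how it forms its vectors.

## 3. The simulation of Jacobian products by linear system solves.

Throughout, $N\ge1$ is a bound on the number of products, and

$$\ell=\log(2nN\kappa).$$

We state the simulation for a matrix $S$ close to $W$. The basic case is $S=W$.

THEOREM 3.1. *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $\kappa\ge C\ell$. Let $S$ be a symmetric positive semidefinite $n\times n$ matrix with range $V$ of dimension $r$, and let $\|S-W\|\le e^{-C\ell}$. Then there is a random matrix $A$ for which the following hold.*

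(i) *The size of $A$ depends only on $n,r,N,\kappa,\delta$, and $A$ has at most $e^{C\ell}$ columns. With probability at least $1-\delta$ it is a $\kappa$-description of $V$.*

(ii) *There is a randomized procedure, not depending on $S$, that answers $N$ adaptive requests for products with $A$ and $A^T$ using at most $C\ell^2N/\kappa$ products with $S$. For every method that makes the requests, the simulated run and the true run have laws within total variation distance $\delta$.*

THEOREM 3.2. *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Let $\kappa\ge C\ell$. Suppose that a method completes a task with probability at least $P_*$ using at most $N$ products, for every instance $(V,f)$ and every $\kappa$-description of $V$ with at most $e^{C\ell}$ columns. Then the following methods exist. Each succeeds with probability at least $P_*-\delta$, obeys the same bound on calls to the oracle for $f$, and has no access to $V$ other than that stated.*

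(i) *A method that completes the task with at most $C\ell^2N/\kappa$ exact solves.*

(ii) *For $\tau\in(0,1)$, a method that makes at most $C\ell^2N/\kappa$ inexact solves with tolerance $\xi=\tau^Ce^{-C\ell}$. If $(V',f)$ is an instance for every subspace $V'$ whose projection satisfies $\|W'-W\|\le\tau$, then its answer is acceptable for one of these instances.*

(iii) *If all instances have the form* (2.3) *with a fixed splitting and $\|B\|\le1$, a method that completes the task with at most $C\ell^3N/\kappa$ products with $B$ and $B^T$.*

Both theorems are proved in Appendix A. Performing the solves in part (ii) by conjugate gradients gives the statement in the title.

COROLLARY 3.3. *In the setting of Theorem* 3.2(ii), *let $V=\operatorname{Null}(A_0)$, where the singular values of $A_0$ lie in $[1/\kappa_0,1]$. Then the nested method uses*

$$O\Big(N\,\frac{\kappa_0}{\kappa}\,\ell^2\big(\ell+\log(1/\tau)\big)\Big)$$

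*products with $A_0$ and $A_0^T$.*

For $\kappa_0=\kappa$, the nested method matches the given method up to logarithmic factors. In the other direction, if a task needs $s$ exact solves, then Theorem 3.2(i) gives $N\ge s\kappa/(C\ell^2)$.

*Remark* 3.4. The auxiliary variables cannot be omitted. Without them, $n$ products reveal the whole Jacobian, however large $\kappa$ is.

## 4. The Jacobian and the components of the simulation.

The Jacobian has two parts. A short chain of weak equations separates the variable $x$ from the constraint $x\in V$. A large random part adds noise to everything that a method observes. We show that this noise hides $S$ except on a subspace of small dimension, which can be found while the method runs.

We set

$$k=\lceil C_0\ell\rceil,\qquad R=2^{11},\qquad m=R^{4k},\qquad \rho=8k/\kappa,\qquad h=R\rho.$$

The constant $C_0$ is large and depends only on $\delta$. The constant $C$ in Theorem 3.1 is chosen afterwards, so that $h\le1/4$ and $\|S-W\|\le1/m$. In particular $k\le\kappa$.

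We write $a\lesssim b$ if $a\le(2nN\kappa/\delta)^cb$ for an absolute constant $c$. A quantity that is $\lesssim2^{-k}$ is called *negligible*. We take $C_0$ so large that each of the finitely many negligible quantities below is at most $\delta/10$.

We use two probabilistic facts. Let $G$ be an $m\times d$ standard Gaussian matrix, and let $\Omega$ be standard Gaussian in the space of symmetric $d\times d$ matrices with the Frobenius inner product. By [3, 11],

$$d_{TV}\big(G^TG,\ mI+\sqrt{2m}\,\Omega\big)\to0\qquad\text{as } m/d^3\to\infty. \tag{4.1}$$

LEMMA 4.1. *Consider two experiments of $N$ steps. In step $t$ they return $a_t+\sigma g_t$ and $a_t'+\sigma g_t$, respectively, where $g_t$ is a standard Gaussian vector independent of the past and of $a_t,a_t'$. If $\|a_t-a_t'\|\le\eta$ whenever the earlier observations agree, then the observations have laws within total variation distance $N\eta/\sigma$.*

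*Proof.* Two such Gaussian vectors can be coupled to agree with probability at least $1-\eta/\sigma$. Do this in each step. ∎

### 4.1. The Jacobian.

Let $\gamma=1/(2\sqrt k)$, and define a square matrix $K$ by

$$K(\phi_0,\dots,\phi_k)=\rho\,(\phi_1-\gamma\phi_0,\ \phi_2-\phi_1,\ \dots,\ \phi_k-\phi_{k-1},\ \phi_k).$$

Then $\|K\|\le2\rho$. Back substitution bounds each of $|\gamma\phi_0|,|\phi_1|,\dots,|\phi_k|$ by $\sqrt{k+1}\,\|K\phi\|/\rho$. Hence $\|K^{-1}\|\le4k/\rho=\kappa/2$. Put

$$J_-=K^TK,\qquad J_+=J_--\rho^2e_ke_k^T.$$

Both matrices are tridiagonal, with spectrum in $[0,4\rho^2]$.

The *chain* $D_c:(\mathbb R^n)^{k+1}\to(\mathbb R^n)^k\times V^\perp$ is $K\otimes I$ followed by the application of $I-W$ to the last block. It has a right inverse of norm at most $\kappa/2$, and

$$D_c^TD_c=J_+\otimes W+J_-\otimes(I-W). \tag{4.2}$$

For the random part we use the function

$$\lambda(z)=5\rho^2+\tfrac18(2-z-z^{-1}).$$

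Let $L=2N+k+2$. For $l\le2N+1$ put $\lambda_l=\lambda(e^{\mathrm i\theta_l})$, where $\theta_l=(2l-1)\pi/(4N+2)$. The remaining $\lambda_l$ are the $k+1$ eigenvalues of $J_-$. The operator

$$D=D_c\oplus\sqrt{\lambda_1}I_m\oplus\dots\oplus\sqrt{\lambda_L}I_m$$

is surjective and has singular values in $[2/\kappa,1]$. We call the last $L$ summands the *noise blocks*.

Let $\epsilon=(mL)^{-1/2}$ and $F=S^{1/2}+I-W$. Let $X$ map $\mathbb R^n$ into the domain of $D$. Its chain part is $e_0\otimes F$. Its part in each noise block is $\epsilon$ times an independent $m\times n$ standard Gaussian matrix. With $\Gamma=X^TX$ we define

$$A(x,x')=O_2D\,(X\Gamma^{-1}x+O_1x'). \tag{4.3}$$

Here $O_1$ is a uniformly random isometry from $\mathbb R^{n'}$ onto $\operatorname{Range}(X)^\perp$. The map $O_2$ is an independent uniformly random isometry from the codomain of $D$ onto a coordinate space. The matrix $A$ has $(k+1)n+mL$ columns and $r$ fewer rows.

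LEMMA 4.2. *Except with negligible probability, $A$ is a $\kappa$-description of $V$.*

*Proof.* We have $\|F^2-I\|\le1/m$. The noise blocks add to $\Gamma$ a matrix with mean $I$ and total variance $n(n+1)/(mL)$. So $I\preceq\Gamma\preceq3I$ except with negligible probability. In this case $\phi=X\Gamma^{-1}x+O_1x'$ satisfies

$$X^T\phi=x,\qquad\|\phi\|^2=x^T\Gamma^{-1}x+\|x'\|^2.$$

Thus the singular values of $A$ lie in $[1/\kappa,1]$.

The null vectors of $D$ have chain part $(v,\gamma v,\dots,\gamma v)$ with $v\in V$ and vanish in the noise blocks. For such a vector $x=S^{1/2}v$, and this map is a bijection of $V$. Finally,

$$\|x'\|^2\le\tfrac54\|v\|^2-\tfrac13\|x\|^2\le\|x\|^2.\qquad∎$$

### 4.2. From products to inner products.

Let $M=D^TD$ and $q=n+2N$. We append $2N$ independent columns to $X$ to form $\Xi=[X,X_1,X_2]$. Each of the $N$ columns of $X_1$ is $\epsilon$ times a standard Gaussian vector. Each of the $N$ columns of $X_2$ has chain part $\epsilon(K^{-1}\otimes I)g_0$ and noise parts $\epsilon\lambda_l^{-1/2}g_l$, with independent standard Gaussian $g_0,\dots,g_L$. The columns of $DX_2$ are therefore isotropic Gaussian vectors in the codomain of $D$.

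For a polynomial $p(\lambda)=\sum_jp_j\lambda^j$ with coefficients in $\mathbb R^q$, put

$$[p]=\sum_jM^j\Xi p_j.$$

At the start, the constant polynomials are *available*. A *multiplication* selects an available $p$ and makes $\lambda p$ available. Linear combinations of available polynomials are available.

LEMMA 4.3. *Any $N$ adaptive requests for products with* (4.3) *can be answered, with exactly the correct law, by a procedure that makes at most $N$ multiplications and is told only the inner products $\langle[p],[p']\rangle$ of available polynomials.*

*Proof.* We sample $O_1$ and $O_2$ only where they are needed. Suppose that a uniformly random isometry has been fixed on a subspace. It maps a unit vector orthogonal to that subspace to a uniformly random unit vector orthogonal to the image. The same holds for its inverse.

In the coordinate spaces the procedure draws such vectors itself. In the domain of $D$ it orthogonalizes and normalizes an unused column of $X_1$. In the codomain it does the same with an unused column of $DX_2$, after applying a multiplication to the corresponding constant polynomial. Unused columns are independent of the run so far.

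We maintain two properties. The part of the range of $O_1$ fixed so far consists of vectors $[p]$ with $p$ available. The part of the domain of $O_2$ fixed so far consists of vectors $D[p]$ with $p$ and $\lambda p$ available. Inner products of the latter vectors are known, because $\langle D[p],D[p']\rangle=\langle[p],[\lambda p']\rangle$. The matrix $\Gamma$ is known from the start.

For a request $A(x,x')$, extend $O_1$ to $x'$. Then $X\Gamma^{-1}x+O_1x'=[p]$ with $p$ available. Multiply $p$ by $\lambda$, extend $O_2$ to $D[p]$, and return $O_2D[p]$.

For a request $A^Tw$, extend $O_2^{-1}$ to $w$. Then $O_2^{-1}w=D[p]$ with $\lambda p$ available. Extend $O_1^{-1}$ to the component of $[\lambda p]$ orthogonal to $\operatorname{Range}(X)$, and return $(\Gamma^{-1}X^T[\lambda p],\,O_1^T[\lambda p])$.

Each request takes at most one multiplication. ∎

If the procedure is given numbers that cannot be inner products, it stops. This defines it for all inputs.

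### 4.3. From inner products to orthogonal observations.

Let $\mathcal H$ be the space of polynomials $H(z)=\sum_jH_jz^j$ with real symmetric $q\times q$ coefficients. Its inner product is $\sum_j\operatorname{tr}(H_jH_j')$. For each eigenvalue $\lambda$ of $M$, let $\Pi_\lambda$ be the spectral projection and let $\mu_\lambda=\Xi^T\Pi_\lambda\Xi$. Let $z_\lambda$ and $1/z_\lambda$ be the roots of $\lambda(z)=\lambda$. Define the linear functional

$$\Lambda(H)=\tfrac12\sum_\lambda\operatorname{tr}\big(\mu_\lambda\,(H(z_\lambda)+H(1/z_\lambda))\big). \tag{4.4}$$

Given unit vectors $v_1,v_2,\dots\in\mathbb R^q$, put

$$\Theta_0=I,\qquad\Theta_t(z)=\Theta_{t-1}(z)\big(I+(z-1)v_tv_t^T\big).$$

These are Blaschke–Potapov products [16], and they are unitary for $|z|=1$. Let $\mathcal E_0\subset\mathcal H$ be the constants. For $t\ge1$ let

$$\mathcal E_t=\big\{z\,\Theta_{t-1}(Z_0+zZ_1)\Theta_{t-1}^T:\ Z_0=v_tw^T+wv_t^T,\ Z_1=a\,v_tv_t^T,\ w\in\mathbb R^q,\ a\in\mathbb R\big\}.$$

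The elements of $\mathcal E_t$ have degree at most $2t$.

LEMMA 4.4. *The spaces $\mathcal E_t$ are mutually orthogonal. The vector $v_t$ can be computed from the first $t$ multiplications in such a way that all inner products of the polynomials then available are determined by the restrictions of $\Lambda$ to $\mathcal E_0,\dots,\mathcal E_t$.*

*Proof.* i. The map $H\mapsto z\Theta_tH\Theta_t^T$ is an isometry of $\mathcal H$ by Parseval's identity. Call its range $\mathcal I_t$. Use a basis whose first vector is $v_t$, and put $b=I+(z-1)v_tv_t^T$. The polynomials $bHb$ are exactly those whose $(1,1)$ entry is divisible by $z^2$ and whose other entries in the first row and column are divisible by $z$. Their orthogonal complement consists of the polynomials $Z_0+zZ_1$ above. Hence $\mathcal I_{t-1}=\mathcal E_t\oplus\mathcal I_t$, and we have the orthogonal decomposition

$$\mathcal H=\mathcal E_0\oplus\dots\oplus\mathcal E_t\oplus\mathcal I_t. \tag{4.5}$$

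ii. We choose $v_t$ so that, after $t$ multiplications, $\Theta_t(z)^Tp(\lambda(z))$ is a polynomial in $z$ for every available $p$. This holds for $t=0$. Let the $t$th multiplication be applied to $p$, and put $g(z)=\Theta_{t-1}(z)^Tp(\lambda(z))$. Then $\lambda(z)g(z)$ is a polynomial minus $g(0)/(8z)$. Choose $v_t$ parallel to $g(0)$, or arbitrarily if $g(0)=0$. Multiplication by $I+(z-1)v_tv_t^T$ removes the pole and maps polynomials to polynomials. This proves the claim.

iii. Let $p,p'$ be available after $t$ multiplications. The symmetric part of $p(\lambda(z))p'(\lambda(z))^T$ has the form $\Psi(z)=\sum_j\Psi_{|j|}z^j$. Put $\Psi^+=\Psi_0+2\sum_{j>0}\Psi_jz^j$. By (4.4),

$$\langle[p],[p']\rangle=\Lambda(\Psi^+).$$

The inner product of $\Psi^+$ with $z\Theta_tH\Theta_t^T$ is twice the constant coefficient of

$$\operatorname{tr}\big(\Psi\,z\Theta_tH\Theta_t^T\big)=z\,\big(\Theta_t^Tp(\lambda(z))\big)^TH\,\big(\Theta_t^Tp'(\lambda(z))\big).$$

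By part ii this coefficient is zero. So $\Psi^+\perp\mathcal I_t$, and (4.5) completes the proof. ∎

### 4.4. The law of the observations.

Let $\nu_\pm$ be the spectral measure of $J_\pm$ at $e_0$. The two matrices differ only in the last diagonal entry. Hence $\nu_+$ and $\nu_-$ have the same moments up to order $2k$. For the same reason there are polynomials $\pi_j$ of degree $j$ with

$$\pi_j(J_+)e_0=\pi_j(J_-)e_0=e_j,\qquad0\le j\le k.$$

Their three-term recurrence gives, for complex $\lambda$,

$$|\pi_j(\lambda)|\le\gamma^{-1}\big(3+|\lambda|/\rho^2\big)^j. \tag{4.6}$$

Define a signed measure $\nu$ by placing half of the mass $(\nu_+-\nu_-)(\{\lambda\})$ at each of $z_\lambda$ and $1/z_\lambda$. Its total variation is at most 2. It is supported on at most $4k+4$ points $b_0,\dots,b_d$. These are real, since they solve $(z-1)^2=8z(5\rho^2-\lambda)$ with $0\le\lambda\le4\rho^2$. Moreover,

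$$|b_j-1|\le7\rho,\qquad\int z^i\,d\nu(z)=0\quad\text{for }|i|\le2k. \tag{4.7}$$

The second statement holds because $z^i+z^{-i}$ is a polynomial of degree $|i|$ in $\lambda(z)$.

With standard Gaussian matrices $G',G''$ of $N$ columns each, write

$$\big[\,e_0\otimes I,\ \epsilon G',\ \epsilon(K^{-1}\otimes I)G''\,\big]=\sum_{j=0}^ke_j\otimes U_j,\qquad U(\lambda)=\sum_{j=0}^k\pi_j(\lambda)U_j. \tag{4.8}$$

Let $\beta$ be the Frobenius norm of the last $2N$ columns of the first matrix in (4.8). By Markov's inequality, with probability at least $1-\delta/10$,

$$\beta\lesssim m^{-1/2}. \tag{4.9}$$

For a symmetric $n\times n$ matrix $S'$, put

$$\Lambda_{S'}(H)=\int\operatorname{tr}\big(S'\,U(\lambda(z))\,H(z)\,U(\lambda(z))^T\big)\,d\nu(z).$$

By (4.7), $\Lambda_{S'}$ vanishes on $\mathcal E_0$.

LEMMA 4.5. *Let $\sigma=1/(L\sqrt m)$. On the polynomials of degree at most $2N$, the law of $\Lambda$ is within total variation distance $\delta/2$ of the law of*

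$$\Lambda_0+\Lambda_S+\sigma\Omega. \tag{4.10}$$

*Here $\Omega$ is a standard Gaussian functional independent of $(\Lambda_0,U)$, and the law of $(\Lambda_0,U)$ does not depend on $S$.*

*Proof.* i. The chain part of $\Xi$ is the first matrix in (4.8) with $e_0\otimes I$ replaced by $e_0\otimes F$. Multiply $G'$ and $G''$ by $I\otimes F$ as well. Since $\|F^2-I\|\le1/m$, this changes their law negligibly. The chain part becomes $\sum_je_j\otimes FU_j$. By (4.2), its contribution to $\mu_\lambda$ is then

$$U(\lambda)^T\big(\nu_+(\{\lambda\})\,S+\nu_-(\{\lambda\})\,(I-W)\big)U(\lambda). \tag{4.11}$$

ii. The $l$th noise block contributes $\epsilon^2\Sigma_lG_l^TG_l\Sigma_l$. Here the $G_l$ are independent $m\times q$ standard Gaussian matrices, and $\Sigma_l=\operatorname{diag}(I_{n+N},\lambda_l^{-1/2}I_N)\succeq I$. The matrices $G_l^TG_l$ are the diagonal blocks of one Wishart matrix of order $Lq$, and $(Lq)^3/m\lesssim2^{-k}$. For large $C_0$, (4.1) therefore lets us replace them by $mI+\sqrt{2m}\,\Omega_l$ at a cost of $\delta/10$ in total variation.

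Since $\Sigma_l$ is diagonal and $\epsilon^2\sqrt m=\sigma$, the $l$th contribution can now be written as $\sigma\Omega_l'$ plus an independent matrix, with $\Omega_l'$ standard Gaussian.

iii. Replace $I-W$ by $I-S$ in (4.11). This changes $\mu_\lambda$ only at eigenvalues of $J_-$, and each of these has a noise block. The $\pi_j$ are orthonormal for $\nu_-$, so

$$\sum_\lambda\nu_-(\{\lambda\})\|U(\lambda)\|_F^2=n+\beta^2.$$

Under (4.9), the changes therefore have total Frobenius norm $\lesssim1/m$. They are shifts of Gaussian matrices of scale $\sigma$, so their effect on the law is negligible. After the replacement, the terms of (4.4) that involve $S$ add up to $\Lambda_S$.

iv. The matrices $\sigma\Omega_l'$ with $l\le2N+1$ contribute

$$\sigma\sum_j\operatorname{tr}\Big(H_j\sum_l\cos(j\theta_l)\,\Omega_l'\Big)$$

to $\Lambda(H)$. The vectors $(\cos j\theta_l)_l$, $0\le j\le2N$, are orthogonal and have squared norm at least $(2N+1)/2>1$. This contribution is therefore $\sigma\Omega$ plus an independent functional. We collect all remaining terms in $\Lambda_0$.

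The four errors in parts i–iii, including the failure of (4.9), sum to less than $\delta/2$. ∎

### 4.5. Selection of the linear systems to be solved.

It remains to approximate $\Lambda_S$ on $\mathcal E_t$ using few products with $S$. Put

$$Y_t(z)=z^kU(\lambda(z))\,\Theta_t(z),\qquad\psi_j(z)=\prod_{i<j}\frac{z-b_i}{h}.$$

Then $Y_t$ is a matrix polynomial. On the support of $\nu$ it equals its Newton interpolant $\sum_{j=0}^dY_{t,j}\psi_j$, where $Y_{t,j}$ is $h^j$ times the divided difference $Y_t[b_0,\dots,b_j]$. The identity $(z-1)\psi_j=(b_j-1)\psi_j+h\psi_{j+1}$ gives

$$Y_{t,j}=Y_{t-1,j}+\big((b_j-1)Y_{t-1,j}+hY_{t-1,j-1}\big)v_tv_t^T, \tag{4.12}$$

where $Y_{t-1,-1}=0$. Let $\omega=\max_j\|Y_{0,j}\|$, which is positive.

The algorithm keeps a subspace $E\subset\mathbb R^n$ on which $S$ is known. Let $Q$ be the orthogonal projection onto $E^\perp$. Since $S$ is symmetric, the matrix $S-QSQ$ is known.

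ALGORITHM 4.6. SIMULATION OF THE OBSERVATIONS.

0. Sample $(\Lambda_0,U)$ and set $E=\{0\}$. Return the restriction of $\Lambda_0$ to $\mathcal E_0$ plus Gaussian noise of scale $\sigma$.
1. For $t=1,\dots,N$
   - (a) Receive $v_t$.
   - (b) Return the restriction of $\Lambda_0+\Lambda_{S-QSQ}$ to $\mathcal E_t$ plus new Gaussian noise of scale $\sigma$.
   - (c) Compute the matrices $Y_{t,j}$ from (4.12).
   - (d) While $\|Q(Y_{t,j}-Y_{0,j})\|>\omega$ for some $j$: let $w$ be a leading left singular vector of this matrix, request $Sw$, add $w$ to $E$, and update $Q$.

Before each execution of step 1(b) we have

$$\|QY_{t-1,j}\|\le2\omega\qquad\text{for all }j. \tag{4.13}$$

LEMMA 4.7. *Algorithm* 4.6 *requests at most $16(k+1)hN$ products with $S$.*

*Proof.* Consider the sum over $j$ of the nuclear norms of $Q(Y_{t,j}-Y_{0,j})$. It is initially zero. Step 1(c) adds a matrix of rank at most one to each term. By (4.12), (4.13), and $|b_j-1|\le h$, this matrix has norm at most $4h\omega$. The sum therefore grows by at most $16(k+1)h\omega$ in each iteration.

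A request in step 1(d) removes a singular value greater than $\omega$ from one term. It increases no other term, because it multiplies them all by a projection. Since the sum stays nonnegative, the bound follows. ∎

LEMMA 4.8. *Assume* (4.9). *In step* 1(b), *every $H\in\mathcal E_t$ of norm one satisfies*

$$|\Lambda_{QSQ}(H)|\lesssim2^{19k}/m.$$

*Proof.* i. We first bound $\omega$. On the circle $|z-1|=2h$ we have

$$\tfrac12\le|z|\le\tfrac32,\qquad|z-b_i|\ge h,\qquad|\lambda(z)|\le(5+R^2)\rho^2.$$

Cauchy's formula for divided differences shows that $\omega$ is at most twice the maximum of $\|Y_0\|$ on this circle. The first $n$ columns of $U(\lambda)$ form the identity. Using (4.6), (4.9), and $m^{1/2}=R^{2k}$ for the other columns, we obtain

$$\omega\lesssim(3/2)^k\big(1+m^{-1/2}(R^2+8)^k\big)\lesssim2^k.$$

ii. Write $H=z\Theta_{t-1}(Z_0+zZ_1)\Theta_{t-1}^T$, so that $\|Z_0\|_F^2+\|Z_1\|_F^2=1$. Inserting the Newton interpolants gives

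$$\Lambda_{QSQ}(H)=\sum_{a=0}^1\sum_{i,j=0}^d\operatorname{tr}\big(S\,(QY_{t-1,i})\,Z_a\,(QY_{t-1,j})^T\big)\int z^{1+a-2k}\psi_i\psi_j\,d\nu.$$

By (4.13), each trace is $\lesssim\omega^2\lesssim4^k$ in absolute value. By (4.7), the integral vanishes if $i+j\le4k-2$. In the other cases we have, on the support of $\nu$,

$$|\psi_i\psi_j|\le(14/R)^{4k-1},\qquad|z|^{1+a-2k}\le2^k.$$

Hence $|\Lambda_{QSQ}(H)|\lesssim(8\cdot14^4)^k/R^{4k}\le2^{19k}/m$. ∎

## 5. Examples.

We apply Theorem 3.2 twice. The first application concerns many augmented systems with a common matrix. It also serves as the input to the second. In this section $e_1,e_2,\dots$ are the coordinate vectors, and $C$ denotes sufficiently large absolute constants.

COROLLARY 5.1. *Let $\kappa\ge C\log(2s\kappa)$. Consider matrices $A$ with full row rank, singular values in $[1/\kappa,1]$, and between $s$ and $(2s\kappa)^C$ columns. Suppose that for every such matrix a method computes, with probability at least $2/3$, the projections of $e_1,\dots,e_s$ onto $\operatorname{Null}(A)$, each with error at most $1/20$. Then in the worst case it uses at least $s\kappa/(C\log^2(2s\kappa))$ products.*

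*Proof.* We may assume $N\le s\kappa$. Take $n=2s$ and $r=s$. If $A$ describes $V$, the projection of $(e_j,0)$ onto $\operatorname{Null}(A)$ has squared norm at least $\frac12\|We_j\|^2$. This follows by testing with the null vector $(We_j,TWe_j)$. So the first $n$ components $x_j$ of the computed vectors satisfy

$$\operatorname{dist}(x_j,V)\le\tfrac1{20},\qquad\|x_j\|\le2,\qquad\langle x_j,e_j\rangle\ge\tfrac12\|We_j\|^2-\tfrac1{20}. \tag{5.1}$$

By Theorem 3.2(i) with $\delta=1/12$, the task (5.1) can be completed with probability at least $7/12$ using $O(\ell^2N/\kappa)$ exact solves. It suffices to show that this takes more than $s/1000$ solves.

Suppose that at most $s/1000$ solves are made, and let $V$ be uniformly random. The requests and answers span a subspace $E$ of dimension at most $s/500$ that is invariant under $W$. Given the run, $V\cap E^\perp$ is a uniformly random subspace of $E^\perp$ of half its dimension. Replacing it by its orthogonal complement in $E^\perp$ gives a subspace $\bar V$ with the same conditional law as $V$.

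Choose $j\le s$ such that the component of $e_j$ in $E$ has squared norm at most $1/500$. Suppose that (5.1) holds for both $V$ and $\bar V$. Then the component of $x_j$ in $E^\perp$ has norm at most $\sqrt2/20$, so

$$\langle x_j,e_j\rangle\le\sqrt2/20+2/\sqrt{500}<0.17.$$

On the other hand $\|We_j\|^2+\|\bar We_j\|^2\ge499/500$, which gives $\langle x_j,e_j\rangle>0.19$. This is a contradiction. The success probability is therefore at most $1/2$. ∎

Next let $V$ be given by (2.3) with $\|B\|\le1$, and let $A$ be a $\kappa$-description of $V$. For $0<\alpha<1$ consider the linear-quadratic control problems

$$\min\ \tfrac12\|y\|^2+\tfrac\alpha2\|u-e_j\|^2\quad\text{s.t.}\quad A(y,u,x')=0,\qquad j=1,\dots,s. \tag{5.2}$$

All objectives are known in advance, and the reduced Hessian has condition number $O(1/\alpha)$.

COROLLARY 5.2. *Let $\ell_1=\log(2s\kappa/\alpha)$, and assume $\min\{\kappa,\alpha^{-1/2}\}\ge C\ell_1$. The number of products needed to compute all $s$ optimal controls in* (5.2) *with error at most $1/40$ and probability at least $3/4$, in the worst case over $B$, $A$, and their dimensions, lies between*

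$$\frac{s\,\kappa}{C\ell_1^5\sqrt\alpha}\qquad\text{and}\qquad\frac{C\ell_1^2\,s\,\kappa}{\sqrt\alpha}.$$

*Proof.* i. We may assume $N\le s\kappa/\sqrt\alpha$. Let $B$ be one of the matrices in Corollary 5.1 for the condition number $\kappa'=(40\alpha)^{-1/2}$. Then $\ell=O(\ell_1)$. The optimal control $(I+B^TB/\alpha)^{-1}e_j$ is within $\alpha\kappa'^2=1/40$ of the projection of $e_j$ onto $\operatorname{Null}(B)$. Theorem 3.2(iii) with $\delta=1/12$ therefore gives a method as in Corollary 5.1 that uses $O(\ell_1^3N/\kappa)$ products with $B$ and $B^T$. The lower bound follows.

ii. Let $W_A$ be the projection onto $\operatorname{Null}(A)$. Put $H=\operatorname{diag}(I,\alpha I,0)$ and $g=(0,\alpha e_j,0)$. The solution $w$ of (5.2) satisfies

$$(W_AHW_A+I-W_A)\,w=W_Ag,$$

and this matrix has its spectrum in $[\alpha/2,1]$. A Chebyshev polynomial in $A^TA$ of degree $O(\kappa\ell_1)$ approximates $W_A$ within $c\alpha$, for any fixed $c>0$. For small $c$, using it in place of $W_A$ changes $w$ by $O(c)$. The conjugate gradient method then needs $O(\ell_1/\sqrt\alpha)$ iterations for each $j$. ∎

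Thus the number of problems, the outer iteration count, and the inner iteration count all multiply. In the same way, Theorem 3.2(iii) transfers any lower bound on products with a matrix $B$, $\|B\|\le1$, to the case where $B$ is the solution operator of a state equation.

## 6. Conclusion.

For a fixed Jacobian of condition number $\kappa$, about $\kappa$ products are worth one augmented system solve in the worst case, up to logarithmic factors. This holds for every task and every randomized method in the model of section 2. The number of solves is therefore a sound measure of the cost of a matrix-free method. Worst-case gains beyond logarithmic factors must come from making fewer solves, from preconditioning, or from additional structure in the Jacobian.

We have not determined the best power of the logarithm. We have also not proved a corresponding statement for a Jacobian that varies smoothly from one SQP iterate to the next.

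## Appendix A. Proofs of the main theorems.

*Proof of Theorem* 3.1. Part (i) is Lemma 4.2.

For part (ii), Lemmas 4.3 and 4.4 generate the true run from the restrictions of $\Lambda$ to $\mathcal E_0,\dots,\mathcal E_N$. Each $\mathcal E_t$ is determined before it is observed. The simulator is the same procedure, with the restrictions supplied by Algorithm 4.6.

By Lemma 4.5, replacing $\Lambda$ by (4.10) changes the law of the true run by at most $\delta/2$. Now condition on $(\Lambda_0,U)$, and assume (4.9), which fails with probability at most $\delta/10$. The spaces $\mathcal E_t$ are mutually orthogonal. Given the past, the restriction of $\Omega$ to $\mathcal E_t$ is therefore a new standard Gaussian vector.

The mean of the observation on $\mathcal E_t$ differs from the mean used in Algorithm 4.6 by the restriction of $\Lambda_{QSQ}$. There is no difference on $\mathcal E_0$. By Lemmas 4.1 and 4.8, the remaining total variation distance is

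$$\lesssim\frac{N\,2^{19k}}{m\sigma}=\frac{NL\,2^{19k}}{2^{22k}}\lesssim2^{-3k},$$

which is negligible. The total is less than $\delta$.

By Lemma 4.7, the number of products with $S$ is at most

$$16(k+1)hN=128R\,k(k+1)N/\kappa=O(\ell^2N/\kappa).\qquad∎$$

*Proof of Theorem* 3.2. Apply Theorem 3.1 with $\delta/4$ in place of $\delta$, and call its constant $C'$. Run the given method against the simulator, and pass its calls for $f$ to the oracle for $f$. For every admissible $S$ such that $(\operatorname{Range}(S),f)$ is an instance, the answer is acceptable for that instance with probability at least $P_*-\delta/2$.

i. Take $S=W$.

ii. Take the random matrix $S$ of Lemma B.1, with $\tau_0=\min\{\tau,e^{-C'\ell}\}$ and with $\delta/4$ in place of $\delta$. The requests of Algorithm 4.6 are orthonormal, so there are at most $n$ of them. Lemma B.1 answers them with four inexact solves each. It lowers the success probability by at most a further $\delta/2$. The tolerance that it requires is at least $\tau^Ce^{-C\ell}$ for large $C$.

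iii. Let $Z=\binom BI$. The matrix $ZZ^T$ has range $V$, and its nonzero eigenvalues lie in $[1,2]$. Hence

$$S=I-\big(I-\tfrac12ZZ^T\big)^j$$

is positive semidefinite, has range $V$, and satisfies $\|S-W\|\le2^{-j}$. It is admissible for some $j=O(\ell)$. A product with $S$ takes $2j$ products with $B$ and $B^T$. ∎

## Appendix B. Inexact null-space projections.

It is shown in [9, section 4.2.1] that, within one conjugate gradient run, inexact projections act like a fixed linear operator. We need a related statement in which the operator has the correct rank and does not depend on the requests.

LEMMA B.1. *Let $0<\tau_0,\delta<1/2$. There is a random symmetric positive semidefinite matrix $S$, whose law depends only on $V,\tau_0,\delta$, with the following properties.*

(i) *With probability at least $1-\delta$, $S$ has rank $r$, and the projection $W'$ onto its range satisfies $\|W'-W\|\le\tau_0$ and $\|S-W'\|\le\tau_0$.*

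(ii) *Any $s\le n$ adaptive products with $S$ can be simulated, within total variation distance $\delta$, by $4s$ inexact solves with tolerance $\xi=(\delta\tau_0/(2n))^c$. Here $c$ is an absolute constant.*

*Proof.* Let $Z:\mathbb R^r\to V$ be a uniformly random isometry, and let $G$ be an independent $n\times r$ standard Gaussian matrix. Put

$$\sigma=\frac{\delta\tau_0}{8n},\qquad\widehat Z=Z+\sigma G,\qquad S=\widehat Z\widehat Z^T.$$

With probability at least $1-\delta$ we have $\|\sigma G\|\le\tau_0/8$. Then $\|W'-W\|\le\tau_0/8$ and $\|S-W\|\le\tau_0/3$, which gives (i).

For (ii), put $\theta=\delta\sigma/(10n^{3/2})$ and choose $c$ so that $\xi\le\theta^2/(7\sqrt n)$.

i. *Building a basis.* The simulator stores a matrix $\widetilde P$ with columns $\widetilde p_i$. Let $P$, with columns $p_i$, be the Gram–Schmidt orthonormalization of $W\widetilde P$. The matrix $P$ is used only in the analysis. We maintain

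$$\|(I-W)\widetilde p_i\|\le\xi,\qquad\|\widetilde p_i-p_i\|\le\theta. \tag{B.1}$$

To *extend* by a unit vector $v$, let $v'$ be the component of $\mathcal W(v)$ orthogonal to $\operatorname{Range}(\widetilde P)$. If $\|v'\|>\theta$, append the column $\widetilde p=\mathcal W(v'/\|v'\|)$. Otherwise do nothing.

By (B.1), the smallest singular value of $\widetilde P$ is at least $1/2$. The projections onto the ranges of $\widetilde P$ and $P$ therefore differ by at most $2\sqrt n\,\xi$. With $\Pi=W-PP^T$ we obtain

$$\|v'-\Pi v\|\le3\sqrt n\,\xi.$$

Moreover, $\Pi v'=\Pi v$, because $\Pi\widetilde P=0$ and $W\mathcal W(v)=Wv$.

If a column is appended, the new column of $P$ is thus exactly $p=\Pi v/\|\Pi v\|$. It satisfies

$$\|\widetilde p-p\|\le\xi+6\sqrt n\,\xi/\theta\le\theta,$$

so (B.1) is preserved. If no column is appended, then $\|\Pi v\|\le2\theta$.

ii. *Approximate products with $Z$.* The simulator also stores a matrix $O$ with orthonormal columns. We sample $Z$ gradually through the relation $ZO=P$.

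To approximate $Z^Tv$ for a unit vector $v$, extend by $v$. If a column is appended, append to $O$ a uniformly random unit vector orthogonal to its columns. Return $O\widetilde P^Tv$.

To approximate $Zw$ for a unit vector $w\notin\operatorname{Range}(O)$, append the normalized new component of $w$ to $O$. Then extend by a uniformly random unit vector $v\in\mathbb R^n$. The vector $\Pi v/\|\Pi v\|$ has the required uniform law. The extension can fail only if $\|\Pi v\|\le2\theta$, which has probability at most $2\sqrt n\,\theta$. Return $\widetilde PO^Tw$. If $w\in\operatorname{Range}(O)$, return this vector at once.

Each answer takes at most two solves and has error at most $3\sqrt n\,\theta$. At the end, complete $Z$ uniformly at random. If an extension fails, complete $Z$ at that point and, for the analysis, continue with exact products. At every stage, the conditional law of $Z$ is uniform among the isometries that agree with the part sampled so far. Consequently, $Z$ is uniformly random, and each noise vector used in part iii is independent of $Z$ and of the preceding run.

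iii. *Exact products with $\widehat Z$.* A product with $S$ consists of a product with $\widehat Z^T$ and a product with $\widehat Z$. By linearity, we may assume that each request is a unit vector orthogonal to the earlier requests on the same side. The component of the answer along the earlier requests on the other side is already known.

Given $Z$, the remaining component is the corresponding component of the product with $Z$ or $Z^T$, plus new Gaussian noise of scale $\sigma$. The simulator draws this noise itself and uses the approximation from part ii as the mean.

We apply Lemma 4.1 conditionally on $Z$ and add the probability of a failed extension. The total variation distance is at most

$$2n\big(3\sqrt n\,\theta/\sigma+2\sqrt n\,\theta\big)\le\delta.\qquad∎$$
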